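# INSTABILITY OF THE PURE NEWTON METHOD FOR SEMIDEFINITE PROGRAMS AT NONTRIVIAL DEGENERATE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A complementarity function turns the optimality conditions of a semidefinite program into a system of equations. For the minimum function, Newton's method is known to converge quadratically near any primal and dual nondegenerate solution. We ask whether it can remain stable at a degenerate solution, perhaps with a slower rate. We prove that it cannot if the solution is nontrivial, meaning that its primal and dual matrices are both nonzero: every neighbourhood of such a solution contains an open set on which the Newton equation has no solution shorter than a fixed positive length. At nontrivial solutions, stability, quadratic convergence and nondegeneracy are therefore equivalent. The instability extends to every complementarity function that is smooth, with surjective derivative, at strictly complementary pairs.

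**Keywords:** Semidefinite programs, Newton's method, degeneracy, singular equations, stability.

# 1 Introduction

Given $C,A_1,\dots,A_m\in\mathcal S^{n\times n}$ and $b\in\mathbb R^m$, we consider the semidefinite program

$$\min\ C\bullet X\quad\text{s.t.}\quad A_i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0.\tag{1}$$

We assume throughout that $m\ge1$ and that the $A_i$ are linearly independent. By a *solution* we mean a triple $W^*=(X^*,\lambda^*,S^*)$ satisfying

$$\sum_{i=1}^m\lambda_iA_i+S=C,\qquad A_i\bullet X=b_i\ \ (i=1,\dots,m),\qquad X\succeq0,\ S\succeq0,\ XS=0.\tag{2}$$

We call it *nontrivial* if $X^*\ne0$ and $S^*\ne0$. All solutions are nontrivial unless $b=0$ or $C$ is a linear combination of the $A_i$.

Kanzow and Nagel [13] rewrote (2) with the minimum function and proved that Newton's method converges quadratically under a nondegeneracy condition, without strict complementarity. Flegel and Kanzow [8] identified that condition with the primal and dual nondegeneracy of [1]. Chan and Sun [4] showed that it is also equivalent to strong regularity and to the invertibility of all generalized Jacobians at the solution. More recent methods cope with degeneracy by changing the iteration, through regularization [5], a correction step [6], or stratification [3].

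These results do not decide whether the unmodified iteration needs nondegeneracy, since a singular Jacobian need not prevent convergence. Newton's method solves $x^2=0$ at a linear rate from every starting point, and Griewank [9] established linear convergence from large sets of starting points at regular singularities. For a linear program, the minimum function is piecewise linear, so the step to a solution solves the Newton equation at all nearby points, however degenerate that solution is; cf. [7]. An experiment in [13, Section 5] also led its authors to suspect that their condition might not be necessary even for quadratic convergence.

We therefore ask for much less than a rate. *Is there a degenerate solution near which the Newton steps are at least small?* We allow singular Newton equations, the most favourable choice among their solutions, and an exceptional null set of starting points.

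For nontrivial solutions the answer is no (Theorem 4.7). No constraint qualification, uniqueness or strict complementarity is assumed. The answer is the same for every complementarity function that is smooth with surjective derivative at strictly complementary pairs, including the Fischer–Burmeister function and the symmetrized product of [2]. For the minimum function we obtain a converse of the convergence theorem of [13] (Corollary 4.8).

The closest negative results known to us concern irregular singularities of smooth equations [10] and nonunique Lagrange multipliers [11]. From that literature comes the idea of expanding the singular part of the Newton equation along a ray, which we use in Theorem 4.1. Rays do not suffice in general: Example 5.2 is degenerate, but its steps are small along almost every ray.

Section 2 describes the method and defines stability. Section 3 puts the Newton equation into block form, and Section 4 contains the analysis. Examples and remarks follow in Sections 5 and 6.

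Our notation is as follows. $\mathcal S^{n\times n}$ is the space of real symmetric matrices. For matrices of equal size, $A\bullet B:=\operatorname{tr}(AB^T)$, and all norms are Euclidean (Frobenius) norms. We write $|Z|:=(Z^2)^{1/2}$ and $L_E[U]:=EU+UE$. The orthogonal projector onto the range of a matrix $K$ is $\Pi_K$. For a space $\mathcal K$ of matrices and a vector $a$, we put $\mathcal Ka:=\{Ka\mid K\in\mathcal K\}$.

# 2 Newton's Method and Stability

A pair $(P,Q)$ of symmetric matrices is *complementary* if $P,Q\succeq0$ and $PQ=0$. It is *strictly complementary* if, in addition, $P+Q\succ0$. No feasibility is implied. We fix a function $\phi:\mathcal S^{n\times n}\times\mathcal S^{n\times n}\to\mathcal S^{n\times n}$ with the following properties.

**Assumption 2.1** *The function $\phi$ is locally Lipschitz and vanishes at all complementary pairs. It is continuously differentiable near every strictly complementary pair, and its derivative at such a pair is surjective.*

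The standard examples are

$$\phi_{\min}=X+S-|X-S|,\qquad \phi_{FB}=X+S-(X^2+S^2)^{1/2},\qquad \phi_{AHO}=XS+SX,$$

see [2, 12, 17]. At a strictly complementary pair $(P,Q)$, the derivative of $\phi_{AHO}$ is $(U,V)\mapsto L_Q[U]+L_P[V]$. Taking $U=V$ shows that it is surjective. The derivatives of $\phi_{FB}$ and $\phi_{\min}$ are obtained by composing this map with $L_{P+Q}^{-1}$ and $2L_{P+Q}^{-1}$, respectively.

For $W=(X,\lambda,S)$, define

$$\Theta(W):=\Big(\sum_{i=1}^m\lambda_iA_i+S-C,\ \ (A_i\bullet X-b_i)_{i=1}^m,\ \ \phi(X,S)\Big),$$

and let $\partial_B\Theta$ denote the B-subdifferential [15].

**Algorithm 2.2**

(S.0) Choose $W^0$ and set $k:=0$.

(S.1) If $\Theta(W^k)=0$, stop.

(S.2) Choose $H^k\in\partial_B\Theta(W^k)$ and any solution $\Delta W^k$ of $H^k\Delta W=-\Theta(W^k)$. If there is none, stop with failure.

(S.3) Set $W^{k+1}:=W^k+\Delta W^k$, increase $k$, and return to (S.1).

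Let $\mathcal L:=\operatorname{span}\{A_1,\dots,A_m\}$ and $\mathcal N:=\mathcal L^\perp$. With a solution $W^*$ we associate the spaces

$$\mathcal Y:=\{Y\in\mathcal L\mid YX^*=0\},\qquad \mathcal D:=\{D\in\mathcal N\mid DS^*=0\}.$$

Primal and dual nondegeneracy in the sense of [1] mean $\mathcal Y=\{0\}$ and $\mathcal D=\{0\}$, respectively. We call $W^*$ *nondegenerate* if both hold, and *degenerate* otherwise. The known positive result is the following; see [4, 8, 13] for the invertibility and [15, 16] for the resulting estimate.

**Theorem 2.3** *Let $\phi=\phi_{\min}$ and let $W^*$ be nondegenerate. There is a constant $c$ such that, for all $W$ near $W^*$, every $H\in\partial_B\Theta(W)$ is invertible and*

$$\|W-H^{-1}\Theta(W)-W^*\|\le c\,\|W-W^*\|^2.$$

Let $\Omega$ be the largest open set on which $\Theta$ is continuously differentiable. The length of the shortest Newton step at $W\in\Omega$ is

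$$\nu(W):=\inf\{\|\Delta W\|\mid\nabla\Theta(W)\Delta W=-\Theta(W)\},$$

with $\nu(W)=\infty$ if the equation is inconsistent.

**Definition 2.4** *A solution $W^*$ is* stable *if $\nu(W)\to0$ as $W\to W^*$ in $\Omega$.*

This is necessary for any convergence theorem in which iterates that start sufficiently close to $W^*$ stay close to it. Excluding a null set of starting points does not weaken the requirement.

**Lemma 2.5** *If $W^*$ is not stable, there is an $\varepsilon_0>0$ such that every neighbourhood of $W^*$ contains a nonempty open subset of $\Omega$ on which $\nu>\varepsilon_0$.*

**Proof.** If $W^k\to W$ in $\Omega$, every accumulation point of Newton steps at $W^k$ is a Newton step at $W$. Hence $\nu$ is lower semicontinuous, and the sets $\{\nu>\varepsilon_0\}$ are open. $\square$

# 3 Block Formulation of the Newton System

Fix a solution $W^*$. A *Newton pair* of a strictly complementary pair $(P,Q)$ is a solution $(X,S)$ of

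$$X\in X^*+\mathcal N,\qquad S\in S^*+\mathcal L,\qquad XQ+PS=0.\tag{3}$$

**Lemma 3.1**

*(a) Let $W=(P,\lambda,Q)$ with $(P,Q)$ strictly complementary. The matrix parts of the points $W+\Delta W$, where $\Delta W$ solves the Newton equation at $W$, are exactly the Newton pairs of $(P,Q)$.*

*(b) If $\phi=\phi_{\min}$, the same holds at every $W=(X_0,\lambda,S_0)$ with $Z:=X_0-S_0$ nonsingular, where $P:=\frac12(|Z|+Z)$ and $Q:=\frac12(|Z|-Z)$.*

**Proof.** (a) The linear parts of $\Theta$ give the two inclusions in (3). The strictly complementary pairs form a manifold of dimension $n(n+1)/2$, parametrized by the nonsingular matrix $P-Q$. Its tangent space lies both in $\ker\nabla\phi(P,Q)$ and in $\mathcal T:=\{(U,V)\mid UQ+PV=0\}$. Moreover, $\mathcal T\subseteq\ker\nabla\phi_{AHO}(P,Q)$. Both kernels have dimension $n(n+1)/2$, so all these spaces coincide. Since $\phi(P,Q)=0$ and $(P,Q)\in\mathcal T$, the last block of the Newton equation says that $(X,S)\in\mathcal T$.

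(b) The derivative of $\phi_{\min}$ depends only on $Z$. By positive homogeneity, it maps $(X_0,S_0)$ to $\phi_{\min}(X_0,S_0)$. The last block is therefore $\nabla\phi_{\min}(P,Q)(X,S)=0$. $\square$

Thus, for any $\phi$, stability implies the following property.

**(P)** *For every $\eta>0$, each strictly complementary pair sufficiently close to $(X^*,S^*)$ has a Newton pair within distance $\eta$ of $(X^*,S^*)$.*

Both (P) and nondegeneracy are preserved by a congruence $X\mapsto GXG^T$, $S\mapsto G^{-T}SG^{-1}$, applied also to $\mathcal N$ and $\mathcal L$. They are also preserved when $(X^*,\mathcal N)$ and $(S^*,\mathcal L)$ are interchanged. We refer to this interchange as *duality*.

From now until Theorem 4.7, $W^*$ is nontrivial. After an orthogonal transformation,

$$X^*=\operatorname{diag}(X^*_{\alpha\alpha},0,0),\qquad S^*=\operatorname{diag}(0,0,S^*_{\gamma\gamma}),\qquad X^*_{\alpha\alpha}\succ0,\quad S^*_{\gamma\gamma}\succ0,$$

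where the index sets $\alpha,\beta,\gamma$ have sizes $r\ge1$, $d\ge0$, $s\ge1$. We also use the coarser partition in which block index $1$ stands for $\alpha\cup\beta$ and block index $2$ for $\gamma$. An element of $\mathcal D$ is identified with its $11$-block. An $s\times(r+d)$ matrix is split by columns as $T=(T_\alpha,T_\beta)$.

Given $\Gamma\in\mathbb R^{s\times(r+d)}$, $P_0\succ0$ and $Q_0\succ0$, let $[\Gamma,P_0,Q_0]$ denote the strictly complementary pair

$$P=\begin{pmatrix}I\\ \Gamma\end{pmatrix}P_0\begin{pmatrix}I&\Gamma^T\end{pmatrix},\qquad Q=\begin{pmatrix}-\Gamma^T\\ I\end{pmatrix}Q_0\begin{pmatrix}-\Gamma&I\end{pmatrix}.$$

**Lemma 3.2** *For $(P,Q)=[\Gamma,P_0,Q_0]$, the equation $XQ+PS=0$ is equivalent to*

$$S_{11}=-\Gamma^TS_{21}-S_{21}^T\Gamma-\Gamma^TS_{22}\Gamma,\tag{4}$$

$$X_{22}=X_{21}\Gamma^T+\Gamma X_{21}^T-\Gamma X_{11}\Gamma^T,\tag{5}$$

$$X_{21}=\Gamma X_{11}-Q_0^{-1}(S_{21}+S_{22}\Gamma)P_0.\tag{6}$$

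*The matrix $S_{21}+S_{22}\Gamma$ is the same for all Newton pairs of $(P,Q)$.*

**Proof.** Put $G:=\left(\begin{smallmatrix}I&0\\ \Gamma&I\end{smallmatrix}\right)$, $\tilde X:=G^{-1}XG^{-T}$ and $\tilde S:=G^TSG$. The equation becomes $\tilde S_{11}=0$, $\tilde X_{22}=0$ and $Q_0\tilde X_{21}+\tilde S_{21}P_0=0$, which is (4)–(6). The difference $(U,V)$ of two Newton pairs satisfies the same equations and lies in $\mathcal N\times\mathcal L$. Hence $0=U\bullet V=-2\,Q_0^{-1}\tilde V_{21}P_0\bullet\tilde V_{21}$, and so $\tilde V_{21}=0$. $\square$

We will use two more consequences of $\mathcal N\perp\mathcal L$. Every Newton pair satisfies

$$(X_{11}-X^*_{11})\bullet S_{11}+2X_{21}\bullet S_{21}+X_{22}\bullet(S_{22}-S^*_{22})=0,\tag{7}$$

and, for all $E\in\mathcal N$ with $E_{22}=0$,

$$2(E_{21}-\Gamma E_{11})\bullet S_{21}=S_{22}\Gamma\bullet\Gamma E_{11}.\tag{8}$$

The latter follows by inserting (4) into $E\bullet(S-S^*)=0$.

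Finally, we introduce the spaces

$$\begin{aligned}\mathcal M&:=\{Y_{21}\mid Y\in\mathcal L,\ Y_{11}=0\}\subseteq\mathbb R^{s\times(r+d)},\\ \mathcal J&:=\{Y_{\beta\gamma}\mid Y\in\mathcal Y,\ Y_{\beta\beta}=0\}\subseteq\mathbb R^{d\times s},\\ \mathcal K&:=\{D_{\beta\alpha}\mid D\in\mathcal D,\ D_{\beta\beta}=0\}\subseteq\mathbb R^{d\times r}.\end{aligned}$$

The orthogonal complement of $\{E\in\mathcal N\mid E_{22}=0\}$ is $\mathcal L+\{\operatorname{diag}(0,Y)\mid Y\in\mathcal S^{s\times s}\}$. Together with the definitions, this gives

$$\mathcal M^\perp=\{E_{21}\mid E\in\mathcal N,\ E_{22}=0\},\qquad\{T\in\mathcal M\mid T_\alpha=0\}=\{(0,J^T)\mid J\in\mathcal J\}.\tag{9}$$

Duality interchanges $\alpha$ with $\gamma$, $\mathcal D$ with $\mathcal Y$, and $\mathcal K$ with $\mathcal J$.

# 4 Local Stability Analysis

We begin with the case in which $\mathcal J$ or $\mathcal K$ is zero. This holds under strict complementarity, where $d=0$. It also holds under either the weak strict Robinson condition or the weak second order condition of [6]. Here the instability is visible on a whole cone of directions.

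**Theorem 4.1** *Let $\phi=\phi_{\min}$, and let $W^*$ be nontrivial and degenerate with $\mathcal J=\{0\}$ or $\mathcal K=\{0\}$. There is a sign $\sigma$ such that the following holds for almost every direction $\hat W=(\hat X,\hat\lambda,\hat S)$ with $\sigma(\hat X-\hat S)_{\beta\beta}\succ0$ (no restriction if $d=0$). If $t_k\downarrow0$, $W^k:=W^*+t_k\hat W$ and*

$$\Theta(W^k)+\nabla\Theta(W^k)\Delta W^k=o(t_k^2),$$

*then $\Delta W^k\not\to0$. In particular, $\liminf_{t\downarrow0}\nu(W^*+t\hat W)>0$.*

**Proof.** Note that $\mathcal D=\{0\}$ implies $\mathcal K=\{0\}$, and $\mathcal Y=\{0\}$ implies $\mathcal J=\{0\}$. By duality we may therefore assume that $\mathcal J=\{0\}$ and that there is a nonzero $D\in\mathcal D$. We take $\sigma=1$ and write $\hat Z:=\hat X-\hat S$.

For small $t>0$, the matrix $X^*-S^*+t\hat Z$ has $r+d$ positive and $s$ negative eigenvalues. The pair of Lemma 3.1 (b) thus has the form $[\Gamma,P_0,Q_0]$, with $P_0\to X^*_{11}$, $Q_0\to S^*_{22}$ and $\Gamma P_0+Q_0\Gamma=t\hat Z_{21}$. Hence $\Gamma/t$ converges to a matrix $\hat\Gamma$, and $\hat Z_{21}\mapsto\hat\Gamma$ is a linear bijection. For almost every direction,

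$$S^*_{22}\hat\Gamma\bullet\hat\Gamma D\ne0.\tag{10}$$

Suppose that $\Delta W^k\to0$, and drop the index $k$. The derivative of $\phi_{\min}$ maps $(U,U)$ to $2U$. So, after a change of size $o(t^2)$, the matrix part $(X,S)$ of $W+\Delta W$ satisfies (4)–(6) exactly, and (7), (8) up to $o(t^2)$. Put $\rho:=t+\|S_{21}\|$. Then

$$X_{21}=-(S^*_{22})^{-1}S_{21}X^*_{11}+o(\rho),\qquad S_{11}=O(t\rho),\qquad X_{22}=O(t\rho).$$

Let $T$ be an accumulation point of $S_{21}/\rho$. Dividing (7) by $\rho^2$ gives $(S_{22}^*)^{-1}TX_{11}^*\bullet T=0$, so $T_\alpha=0$. Dividing (8) by $\rho$ gives $T\in\mathcal M$. By (9), $T=0$, and therefore $S_{21}=o(t)$. Now (8) with $E=D$, divided by $t^2$, contradicts (10). $\square$

The tolerance $o(t_k^2)$ is sharp. By strong semismoothness [16], the step $W^*-W^k$ has residual $O(t_k^2)$.

For the general case, we let $\Gamma$ tend to zero before $P_0$ approaches $X^*_{11}$. By a congruence, we assume from here on that $X^*_{\alpha\alpha}=I$ and $S^*_{\gamma\gamma}=I$.

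**Lemma 4.2** *Let $P_0\succ0$, and let $\mathcal C$ be a compact set that contains a Newton pair of $[\Gamma,P_0,I]$ for every sufficiently small $\Gamma$. Then, for every $\Gamma\in\mathbb R^{s\times(r+d)}$, there are $T\in\mathcal M$, $B\in\mathcal M^\perp$, $D'\in\mathcal D$ and $\operatorname{diag}(0,Y')\in\mathcal L$ such that*

$$\big(X^*+\operatorname{diag}(D',0),\ S^*+\operatorname{diag}(0,Y')\big)\in\mathcal C,$$

$$B=\Gamma(X^*_{11}+D')-\big(T+(I+Y')\Gamma\big)P_0,\tag{11}$$

*and the following statements hold:*

*(a) $\big(2T+(I+Y')\Gamma\big)\bullet\Gamma D=0$ for all $D\in\mathcal D$.*

*(b) $\big(2B-\Gamma(X^*_{11}+D')\big)\bullet Y\Gamma=0$ whenever $\operatorname{diag}(0,Y)\in\mathcal L$.*

*(c) $TD=0$ for all $D\in\mathcal D$ with $\Gamma D=0$.*

*(d) If the ranges of the matrices $D$ in (c) span a space containing $\mathbb R^r\times\{0\}$, then $T_\alpha=0$, and $\Gamma_\beta^TT_\beta+T_\beta^T\Gamma_\beta+\Gamma_\beta^T(I+Y')\Gamma_\beta$ is the $\beta\beta$-block of an element of $\mathcal Y$.*

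**Proof.** For small $\theta>0$, choose a Newton pair $(X,S)\in\mathcal C$ of $[\theta\Gamma,P_0,I]$. Inserting (4)–(6) into (7) gives

$$S_{21}P_0\bullet S_{21}=O(\theta\|S_{21}\|+\theta^2).$$

Thus $S_{21},X_{21}=O(\theta)$ and $S_{11},X_{22}=O(\theta^2)$. Along a sequence $\theta\downarrow0$, define $T,B,D',Y'$ as the limits of

$$S_{21}/\theta,\qquad X_{21}/\theta,\qquad X_{11}-X^*_{11},\qquad S_{22}-I.$$

The assertions about $D'$ and $Y'$ follow from closedness, and (11) follows from (6).

Dividing (8) by $\theta$ gives $T\in\mathcal M$. Taking $E=D$ and dividing by $\theta^2$ gives (a). For $Y\in\mathcal L$ with $Y_{11}=0$, we have $2Y_{21}\bullet X_{21}+Y_{22}\bullet X_{22}=0$. This yields $B\in\mathcal M^\perp$ and, together with (5), statement (b).

For (c), fix a small $\theta$, a matrix $D\in\mathcal D$ with $\Gamma D=0$, and an arbitrary $\Delta\in\mathbb R^{s\times(r+d)}$. Put $\Gamma_\tau:=\theta\Gamma+\tau\Delta$, and choose Newton pairs $(X^\tau,S^\tau)\in\mathcal C$ of $[\Gamma_\tau,P_0,I]$. Since $\Gamma_\tau D=\tau\Delta D$, identity (8) gives

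$$(2S^\tau_{21}+S^\tau_{22}\Gamma_\tau)\bullet\Delta D=0\qquad(\tau\ne0).$$

Any accumulation point $(\bar X,\bar S)$ as $\tau\to0$ is a Newton pair of $[\theta\Gamma,P_0,I]$ with $\bar S_{21}D\bullet\Delta=0$. The last statement of Lemma 3.2 and $\Gamma D=0$ show that $\bar S_{21}D=S_{21}D$. As $\Delta$ was arbitrary, $S_{21}D=0$, which proves (c).

By (4), also $S_{11}D=0$. Under the hypothesis of (d), the $\alpha$-columns of $S$ therefore vanish. Thus $T_\alpha=0$ and $S-S^*\in\mathcal Y$. The matrix in (d) is the limit of $-S_{\beta\beta}/\theta^2$, and the $\beta\beta$-blocks of elements of $\mathcal Y$ form a closed subspace. $\square$

Under strict complementarity, this lemma gives a lower bound that does not depend on the constraint matrices or on the dimension.

**Proposition 4.3** *If $W^*$ is nontrivial, degenerate and strictly complementary, then, in the original coordinates,*

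$$\limsup_{W\to W^*,\ W\in\Omega}\nu(W)\ \ge\ \frac{\lambda_{\min}(X^*+S^*)}{\sqrt5}.$$

**Proof.** By duality, assume $\mathcal D\ne\{0\}$. Let $\eta$ be any number larger than the upper limit. Let $\mathcal C$ be the image of the closed ball of radius $\eta$ about $(X^*,S^*)$ under the normalizing congruence $G=\operatorname{diag}\big((X^*_{\alpha\alpha})^{-1/2},(S^*_{\gamma\gamma})^{1/2}\big)$.

Apply Lemma 4.2 with $P_0=I$ and $\Gamma=cx^T$, where $\|c\|=1$ and $x$ is a unit eigenvector of some $D\in\mathcal D$ for a nonzero eigenvalue. Statement (a) and (11) read

$$2T\bullet\Gamma+1+c^TY'c=0,\qquad B+T=\Gamma D'-Y'\Gamma.$$

Hence $1+x^TD'x=(B-T)\bullet\Gamma$. Since $B\bullet T=0$, we have $\|B-T\|=\|B+T\|\le\|D'\|+\|Y'\|$. Consequently,

$$1\le2\|D'\|+\|Y'\|\le\sqrt5\,\big(\|D'\|^2+\|Y'\|^2\big)^{1/2}\le\sqrt5\,\eta/\lambda_{\min}(X^*+S^*).\qquad\square$$

We return to arbitrary $d$. Under (P), Lemma 4.2 applies to all $P_0\succ0$ near $X^*_{11}$, with balls $\mathcal C$ whose radii tend to zero as $P_0\to X^*_{11}$. We always use it in this way, so that $D'\to0$ and $Y'\to0$.

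**Lemma 4.4** *Suppose that (P) holds.*

*(a) Fix $\Gamma$ and $H\succ0$, and let $P_0=\operatorname{diag}(I,\varepsilon H)$ with $\varepsilon\downarrow0$. Then $T_\alpha\to0$ and $\operatorname{dist}(T_\beta^T,\mathcal J)\to0$.*

*(b) $\mathcal L$ contains no nonzero matrix supported on the $\gamma\gamma$-block, and $\mathcal N$ contains none supported on the $\alpha\alpha$-block. In particular, $Y'=0$.*

*(c) For every $\Gamma$ there is a $J\in\mathcal J$ such that*

$$\big(\Gamma+2(0,J^T)\big)\bullet\Gamma D=0\qquad\text{for all }D\in\mathcal D.\tag{12}$$

*(d) If $W^*$ is degenerate, then $\mathcal J\ne\{0\}$ and $\mathcal K\ne\{0\}$. In particular, $d\ge1$.*

**Proof.** (a) Put $\omega^2:=TP_0\bullet T=\|T_\alpha\|^2+\varepsilon\,T_\beta H\bullet T_\beta$. From $B\bullet T=0$ and (11),

$$\omega^2=\Gamma D'\bullet T-Y'\Gamma_\alpha\bullet T_\alpha-\varepsilon(I+Y')\Gamma_\beta H\bullet T_\beta.$$

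The first term tends to zero by Lemma 4.2 (a) with $D=D'$. The other two are $o(1)\,\omega$. Hence $\omega\to0$. So $T_\alpha\to0$, and the second assertion follows from (9).

(b) Since $\omega\to0$, we also have $TP_0\to0$, and thus $B\to0$. In the limit, Lemma 4.2 (b) gives $\Gamma_\alpha\bullet Y\Gamma_\alpha=0$ for all $\Gamma_\alpha$. As $r\ge1$, this forces $Y=0$. The assertion on $\mathcal N$ follows by duality.

(c) By part (a) and Lemma 4.2 (a), the functional $D\mapsto\Gamma\bullet\Gamma D$ on $\mathcal D$ is a limit of functionals $D\mapsto-2(0,J^T)\bullet\Gamma D$ with $J\in\mathcal J$. These form a closed subspace.

(d) If $\mathcal J=\{0\}$, then (12) gives $\mathcal D=\{0\}$, and hence $\mathcal K=\{0\}$. Dually, $\mathcal K=\{0\}$ gives $\mathcal Y=\{0\}$ and $\mathcal J=\{0\}$. Either assumption therefore implies nondegeneracy. $\square$

The next two lemmas show that (P) leaves only one possible structure for $\mathcal D$ at a degenerate solution.

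**Lemma 4.5** *Suppose that (P) holds and $W^*$ is degenerate.*

*(a) For every $K\in\mathcal K$, the map $J\mapsto\Pi_KJ$ sends $\mathcal J$ onto the space of all $d\times s$ matrices whose range lies in that of $K$.*

*(b) $D_{\beta\beta}=0$ for all $D\in\mathcal D$, and $Y_{\beta\beta}=0$ for all $Y\in\mathcal Y$.*

**Proof.** (a) It suffices to show that $K\Xi\perp\mathcal J$ implies $K\Xi=0$ for $\Xi\in\mathbb R^{r\times s}$. Take $D\in\mathcal D$ with $D_{\beta\beta}=0$ and $D_{\beta\alpha}=K$. For $\Gamma=(\Xi^T,\Gamma_\beta)$, the term containing $J$ in (12) is $2J\bullet K\Xi=0$. Hence

$$\Xi\bullet D_{\alpha\alpha}\Xi+2\,\Gamma_\beta^T\bullet K\Xi=0$$

for every $\Gamma_\beta$, and so $K\Xi=0$.

(b) We proceed in three steps. Throughout, $a\in\mathbb R^r$ is nonzero and $c\in\mathbb R^s$ is a unit vector.

*Step 1: a quadratic identity.* Taking $\Xi=ac^T$ above gives $\mathcal Ka\cap(\mathcal Jc)^\perp=\{0\}$. Dually, $\mathcal Jc\cap(\mathcal Ka)^\perp=\{0\}$. All the spaces $\mathcal Ka$ and $\mathcal Jc$ therefore have a common dimension $e$, and

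$$\mathbb R^d=\mathcal Jc\oplus(\mathcal Ka)^\perp=\mathcal Ka\oplus(\mathcal Jc)^\perp.\tag{13}$$

By Lemma 4.4 (d), $e\ge1$. Let $R$ be the projector onto $\mathcal Jc$ along $(\mathcal Ka)^\perp$.

For $u\in\mathbb R^d$, apply (12) to $\Gamma=c(a^T,u^T)$. We obtain $y\in\mathcal Jc$ such that

$$\begin{pmatrix}a\\u+2y\end{pmatrix}^TD\begin{pmatrix}a\\u\end{pmatrix}=0\qquad\text{for all }D\in\mathcal D.\tag{14}$$

For those $D$ with $D_{\beta\beta}=0$, this reads

$$a^TD_{\alpha\alpha}a+2(u+y)^TD_{\beta\alpha}a=0.\tag{15}$$

By (13), equation (15) determines $y$ uniquely, and $y=y_0(a)-Ru$, where $y_0(a)$ is the value for $u=0$. The terms of (14) that are quadratic in $u$ now give

$$(u-2Ru)^TD_{\beta\beta}u=0\qquad(u\in\mathbb R^d,\ D\in\mathcal D).$$

If $e=d$, then $R=I$, and (b) follows together with its dual half. It remains to prove $e=d$. For any $e$, the last identity and duality show that

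$$u^TY_{\beta\beta}u=0\qquad\text{for all }Y\in\mathcal Y,\ u\in(\mathcal Jc)^\perp.\tag{16}$$

*Step 2: if $x\in\mathbb R^d$ and the matrices $K\in\mathcal K$ with $K^Tx=0$ have no common nonzero null vector, then $x\in\mathcal Jc$.*

Take $\Gamma=(0,cx^T)$. If $D\in\mathcal D$ has $D_{\beta\beta}=0$ and $D_{\beta\alpha}=K$ with $K^Tx=0$, then $\Gamma D=0$, and the range of $D$ contains $\operatorname{range}(K^T)\times\{0\}$. So Lemma 4.2 (d) applies. It gives $T=(0,J^T)$ with $J\in\mathcal J$, and shows that

$$x(Jc)^T+(Jc)x^T+xx^T$$

is the $\beta\beta$-block of an element of $\mathcal Y$. By (16), $(u^Tx)^2=0$ for all $u\perp\mathcal Jc$, as required.

*Step 3: $e=d$.* Let $K\in\mathcal K$ have maximal rank. If $K$ is injective, Step 2 gives $\operatorname{range}(K)^\perp\subseteq\mathcal Jc$, while (a) gives $\Pi_K\mathcal Jc=\operatorname{range}(K)$. Hence $e=d$.

Otherwise choose $a\ne0$ with $Ka=0$. Then $\mathcal Ka\subseteq\operatorname{range}(K)$, since $K_1a\notin\operatorname{range}(K)$ would make the rank of $K+\tau K_1$ larger for small $\tau\ne0$. By (13), $\Pi_K$ is injective on every space $\mathcal Jc$.

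We claim that $\mathcal Jc$ does not depend on $c$. Given $c_1,c_2$ and $v\in\mathcal Jc_1$, choose $p$ with $p^Tc_1\ne0\ne p^Tc_2$. By (a), there is a $J\in\mathcal J$ with $\Pi_KJ=\Pi_Kvp^T$. The injectivity just noted shows that $J$ vanishes on $p^\perp$, so $J=wp^T$. Then $w\in\mathcal Jc_1\cap\mathcal Jc_2$ and $\Pi_Kw=\Pi_Kv$. Thus $v=w\in\mathcal Jc_2$, proving the claim.

Consequently, any $x\perp\mathcal Jc$ satisfies $J^Tx=0$ for all $J\in\mathcal J$. These matrices have no common nonzero null vector, because $e\ge1$. The dual of Step 2 gives $x\in\mathcal Ka$, and (13) gives $x=0$. Hence $e=d$. $\square$

**Lemma 4.6** *Suppose that (P) holds and $W^*$ is degenerate.*

*(a) $\mathcal J=\mathbb R^{d\times s}$ and $\mathcal K=\mathbb R^{d\times r}$.*

*(b) After a congruence that fixes $X^*$ and $S^*$,*

$$\mathcal D=\left\{\begin{pmatrix}0&K^T\\K&0\end{pmatrix}\ \middle|\ K\in\mathbb R^{d\times r}\right\}.$$

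*(c) In these coordinates, $\mathcal M^\perp$ is spanned by matrices of the form $(ca^T,0)$.*

**Proof.** (a) Suppose that $0\ne F\in\mathcal J^\perp$. Take $D\in\mathcal D$ with $K:=D_{\beta\alpha}\ne0$. Since the positive definite matrices span $\mathcal S^{d\times d}$, there is an $H\succ0$ with $K^TH^{-1}F\ne0$. By Lemma 4.5 (a), there is a $J\in\mathcal J$ with $K^T(H^{-1}F-J)=0$. Put

$$\Gamma:=\big(0,(H^{-1}F-J)^T\big),\qquad P_0:=\operatorname{diag}(I,\varepsilon H).$$

Then $\Gamma D=0$. Apply Lemma 4.2 and set $V:=(T_\beta+\Gamma_\beta)^T$.

As $D'_{\beta\beta}=0$, equation (11) gives $B_\beta^T=-\varepsilon HV$. Since $B\perp\mathcal M$, it follows from (9) that $V\in H^{-1}\mathcal J^\perp$. This space is a complement of $\mathcal J$, and $\operatorname{dist}(V-H^{-1}F,\mathcal J)\to0$ by Lemma 4.4 (a). Hence $V\to H^{-1}F$ as $\varepsilon\downarrow0$.

On the other hand, Lemma 4.2 (c) gives $T_\alpha D_{\alpha\alpha}+T_\beta K=0$. Since $T_\alpha\to0$ and $\Gamma_\beta K=0$, we get $K^TV\to0$, a contradiction. The assertion on $\mathcal K$ is dual.

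(b) By Lemmas 4.4 (b) and 4.5 (b), each $D\in\mathcal D$ is determined by $K=D_{\beta\alpha}$. Write $D_{\alpha\alpha}=\Phi(K)$. Equation (15), with $c$ fixed and $u=0$, says that

$$a^T\Phi(K)a=-2\,y_0(a)^TKa\qquad(a\ne0,\ K\in\mathbb R^{d\times r}).$$

Thus, for each component $f$ of $y_0$, the functions $q_j(a):=a_jf(a)$ are quadratic forms. If $r=1$, this shows that $f$ is linear. If $r\ge2$, the identities $a_jq_1=a_1q_j$ show that $q_j=a_j\ell$ for a single linear form $\ell$, so again $f$ is linear.

Hence $y_0(a)=\Xi a$ for a matrix $\Xi$, and $\Phi(K)=-\Xi^TK-K^T\Xi$. The congruence with

$$G=\begin{pmatrix}I&\Xi^T&0\\0&I&0\\0&0&I\end{pmatrix}$$

fixes $X^*$ and $S^*$ and removes the block $\Phi(K)$. It preserves (P), so all earlier conclusions remain valid.

(c) By (a) and (9), $\mathcal M=\mathcal M_0\times\mathbb R^{s\times d}$ for a subspace $\mathcal M_0\subseteq\mathbb R^{s\times r}$. Hence $\mathcal M^\perp=\mathcal M_0^\perp\times\{0\}$, which settles the case $r=1$. For $r\ge2$, we show that the orthogonal projector $\pi$ onto $\mathcal M_0$ is zero.

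Let $c\in\mathbb R^s$ and $p,a'\in\mathbb R^r$ be arbitrary. Choose $a\ne0$ with $a\perp a'$, and a symmetric $H$ with $Ha=p$. Apply Lemma 4.2 with

$$\Gamma=(ca^T,0),\qquad P_0=\operatorname{diag}(I+\varepsilon H,\varepsilon I).$$

By (b) and (11), $B_\alpha=-T_\alpha(I+\varepsilon H)-\varepsilon cp^T$. Since $\pi(B_\alpha)=0$ and $\pi(T_\alpha)=T_\alpha$, we obtain $T_\alpha/\varepsilon\to-\pi(cp^T)$.

For $u\ne0$, the element $D\in\mathcal D$ with $D_{\beta\alpha}=u(a')^T$ satisfies $\Gamma D=0$. Lemma 4.2 (c) gives $T_\alpha a'=0$. Thus $\pi(cp^T)a'=0$ for all $c,p,a'$, and $\pi=0$. $\square$

We can now prove the main result. The remaining structure is excluded by a term of third order.

**Theorem 4.7** *Let $\phi$ satisfy Assumption 2.1, and let $W^*$ be a nontrivial degenerate solution of (2). Then $W^*$ is not stable. More precisely, there is an $\varepsilon_0>0$ such that every neighbourhood of $W^*$ contains a nonempty open set on which $\Theta$ is continuously differentiable and the Newton equation has no solution with $\|\Delta W\|\le\varepsilon_0$.*

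**Proof.** By Lemmas 2.5 and 3.1, it suffices to refute (P). Assume (P), and use the coordinates of Lemma 4.6.

There is an $E\in\mathcal N$ with $E_{22}=0$ and $E_{\beta\beta}\ne0$. Otherwise, taking orthogonal complements would give a matrix $\operatorname{diag}(0,I,Y)\in\mathcal L$, contrary to Lemma 4.5 (b).

By (9) and Lemma 4.6 (c), the space $\{E\in\mathcal N\mid E_{22}=0\}$ is spanned by $\mathcal D$ and by elements with $E_{21}=(ca^T,0)$. We may therefore choose $E$ of the latter form, with $\|a\|=1$. Here $c\ne0$, because $E\notin\mathcal D$. Subtracting an element of $\mathcal D$, we also arrange that $E_{\beta\alpha}=0$.

Let $E_{\beta\beta}u=\kappa u$ with $\|u\|=1$ and $\kappa\ne0$. Let $D\in\mathcal D$ have $D_{\beta\alpha}=ua^T$. For $t>0$, put

$$E^t:=D+tE\in\mathcal N,\qquad x:=\begin{pmatrix}-\kappa t^2a\\tu\end{pmatrix},\qquad\Gamma:=cx^T.$$

Direct multiplication gives

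$$E^t_{11}x=\begin{pmatrix}ta-\kappa t^3E_{\alpha\alpha}a\\0\end{pmatrix}.$$

It follows that

$$E^t_{21}-\Gamma E^t_{11}=O(t^3),\qquad x^TE^t_{11}x=-\kappa t^3+O(t^5).$$

The pairs $[\Gamma,\operatorname{diag}(I,tI),I]$ tend to $(X^*,S^*)$ as $t\downarrow0$. By (P), they have Newton pairs with $S_{21}\to0$ and $S_{22}\to I$. Apply (8) to $E^t$. The left side is $o(t^3)$, whereas the right side is

$$(c^TS_{22}c)\,x^TE^t_{11}x=-\kappa\|c\|^2t^3+o(t^3).$$

This is a contradiction. $\square$

**Corollary 4.8** *Let $\phi=\phi_{\min}$ and let $W^*$ be a nontrivial solution. The following statements are equivalent:*

*(a) $W^*$ is nondegenerate.*

*(b) The conclusion of Theorem 2.3 holds.*

*(c) For every $\varepsilon>0$ and almost every $W$ sufficiently close to $W^*$, the Newton equation has some solution with $\|W+\Delta W-W^*\|\le\varepsilon$.*

**Proof.** Theorem 2.3 gives (a) $\Rightarrow$ (b), and (b) $\Rightarrow$ (c) is immediate. If (a) fails, Theorem 4.7 contradicts (c) for $\varepsilon=\varepsilon_0/2$. $\square$

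# 5 Illustrative Examples

We take $\phi=\phi_{\min}$ and denote matrix entries by lower case letters. The first example is from [14]. It is the one that prompted the remark on necessity in [13, Example 5.2].

**Example 5.1** Let $n=3$ and minimize $x_{33}$ subject to

$$x_{11}=1,\qquad x_{13}-\tfrac12x_{22}-x_{33}=0,\qquad X\succeq0.$$

The solution has $X^*=\operatorname{diag}(1,0,0)$ and $S^*=\operatorname{diag}(0,0,1)$. The elements of $S^*+\mathcal L$ are

$$S=\begin{pmatrix}s_{11}&0&-y\\0&y&0\\-y&0&1+2y\end{pmatrix}.$$

For $\Gamma=(g_1,g_2)$, equation (4) requires

$$g_2y=g_1g_2(1+2y),\qquad y=-g_2^2(1+2y).$$

These equations are inconsistent unless $g_2(g_1+g_2^2)=0$. So Algorithm 2.2 has no step at almost every point near $W^*$ at which $X-S$ has two positive eigenvalues. This does not conflict with the computation in [13], which used the globalized method of [12].

The second example shows that Theorem 4.1 fails without its hypothesis on $\mathcal J$ and $\mathcal K$.

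**Example 5.2** Let $n=3$ and $\mu\ne0$, and minimize $x_{33}$ subject to

$$x_{11}=1,\qquad x_{23}=0,\qquad\mu x_{22}-2x_{13}=0,\qquad X\succeq0.$$

The matrices $X^*,S^*$ are as before, and $\mathcal J=\mathcal K=\mathbb R$. A Newton pair has the form

$$X=\begin{pmatrix}1&x&w\\x&2w/\mu&0\\w&0&x_{33}\end{pmatrix},\qquad S=\begin{pmatrix}s_{11}&0&-y\\0&\mu y&z\\-y&z&1\end{pmatrix}.$$

For $\Gamma=(g_1,g_2)$, equation (4) determines $s_{11}$ and otherwise reduces to

$$(\mu g_1+2g_2^2)(z+g_2)=g_2^3,\qquad\mu y=-2g_2z-g_2^2.$$

There is no solution on the parabola $\mu g_1=-2g_2^2$, $g_2\ne0$, and the steps are unbounded near it.

Now consider a ray $W^*+t\hat W$ for which $\hat Z=\hat X-\hat S$ has $\hat z_{22}>0$ and $\hat z_{13}\ne0$. Then $g_1$ has exact order $t$, while $g_2$, $P_0-X^*_{11}$ and $Q_0-1$ are $O(t)$. Hence $y$ and $z+g_2$ are $O(t^2)$. Equation (6) becomes

$$w-g_2x=O(t^2),\qquad g_1x+2g_2w/\mu=O(t^2),$$

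so $x=O(t)$ and $w=O(t^2)$. Equation (5) determines $x_{33}$, and we obtain $\nu(W^*+t\hat W)=O(t)$.

Duality, followed by reversal of the indices, replaces $\mu$ with $-2/\mu$. The same estimate therefore holds when $\hat z_{22}<0$. Thus the steps tend to zero along almost every ray, although the solution is unstable.

The last example shows that nontriviality is needed in Theorem 4.7.

**Example 5.3** Let $n=2$ and minimize $x_{22}$ subject to $x_{12}=0$ and $X\succeq0$. The solutions have $X^*=\operatorname{diag}(\xi,0)$ with $\xi\ge0$ and $S^*=\operatorname{diag}(0,1)$. All are degenerate. The formulas (4)–(6), with blocks of size one, show that $[g,p,q]$ has the Newton pair

$$X=\frac p{2q}\begin{pmatrix}1&0\\0&-g^2\end{pmatrix},\qquad S=\begin{pmatrix}0&-g/2\\-g/2&1\end{pmatrix},$$

which is unique if $g\ne0$. Near a solution with $\xi>0$, this step moves $x_{11}$ to about $\xi/2$, so that solution is unstable.

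For $\xi=0$, the displayed pair tends to $(X^*,S^*)$ as $(g,p,q)\to(0,0,1)$. At the remaining nearby points of $\Omega$, the matrix $X-S$ is negative definite, and $(X^*,S^*)$ itself is a Newton pair. Hence the degenerate solution with $X^*=0$ is stable.

# 6 Final Remarks

At a nontrivial solution, the nondegeneracy condition used to prove quadratic convergence of the pure Newton method is already necessary for its steps to be small. Replacing the minimum function by another function satisfying Assumption 2.1 does not remove this requirement. A method that is stable at such degenerate solutions must modify the step or restrict the points at which it is taken, as regularized and interior-point methods do.

Theorem 4.7 concerns a single step. It does not exclude convergence from special starting points, or a return to the solution after an excursion. It also concerns one full matrix block; for products of cones it is false, as linear programming shows. We do not know whether the bound of Proposition 4.3 has an analogue without strict complementarity, in terms of the smallest positive eigenvalue of $X^*+S^*$.
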